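# Scaling Laws for Associative Memories with Optimal Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabannes, Dohmatob and Bietti derived scaling laws for outer-product memories with Gaussian embeddings and Zipf data. We determine how far these laws can be improved by any embeddings fixed before the data is seen. For weights proportional to a power $\rho>1/(2\alpha)$ of the frequency, where $\alpha$ is the Zipf exponent, we find the optimal error as a function of the dimension $d$, the number of outputs and the sample size. It has four phases, and Gaussian embeddings are optimal for every number of outputs only in the last one. In particular, the best error after one large-batch gradient step is $d^{-\min(\alpha-1,1)}$, with an extra logarithm at $\alpha=2$, whereas Gaussian embeddings give $d^{-(\alpha-1)/2\alpha}$. The proof reduces the problem to an asymmetric energy on the sphere, whose minimum we determine up to constants.

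## 1 Introduction

A scaling exponent depends on the data, on the learning rule and on how tokens are represented. Solvable models help to separate these effects. In the model of Cabannes, Dohmatob and Bietti [1], tokens follow a Zipf law $p(x)\propto x^{-\alpha}$, and a $d\times d$ matrix stores each input-output pair as an outer product of embeddings. With Gaussian embeddings and weights $p(x)^\rho$, where $2\rho\alpha>1$, they find the error
$$d^{-(\alpha-1)/2\rho\alpha}+T^{-1+1/\alpha}\tag{1}$$
after $T$ samples, up to logarithms. The case $\rho=1$ describes one large-batch gradient step. It is slow, and they improve on it by changing the weights.

We keep the weights and ask what the best embeddings can do. The embeddings may be sparse, algebraic, correlated or of unequal norms. Like an initialization, they must be chosen without knowing the labels or which tokens are frequent.

We obtain three results.

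- We prove a lower bound for all embeddings and unembeddings, and match it with explicit constructions (Theorem 2). The exponents agree for every $\alpha>1$ and $\rho>1/(2\alpha)$.
- We determine the least possible interference between unit vectors when negative correlations are discounted (Theorem 1). The main new tool is an inequality on triples of vectors (Lemma 1).
- We find the best possible error of one gradient step (Corollary 1). For $\alpha=2$, the value used in most experiments of [1], it is $\log(d)/d$ instead of $d^{-1/4}$. It is never below order $1/d$, although one step of sign descent can be (Proposition 2).

**Related work.** The term in $T$ is due to Hutter [2]. With random embeddings and many outputs, a matrix can hold about $d^2$ associations up to logarithms [3], and the precise threshold is studied in [4, 5]. The closest optimization result is by Kim et al. [6]. With Gaussian embeddings, they show that one gradient step stores about $d^{1/2\alpha}$ associations and one Muon step about $d^{1+1/2\alpha}$. Garcia et al. [7] use the Welch bound [8] to limit the margin of low-rank Hebbian kernels. We know of no earlier work that optimizes the Zipf error over all embeddings.

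Our simplest construction is feature hashing [9], which is one row of a CountSketch [10]. Aamand, Indyk and Vakilian [11] analyze it on Zipf data for frequency estimation. Our upper bound shares their separation of heavy collisions from light ones.

The symmetric version of our energy is the classical frame energy [8, 12, 13]. The asymmetric version is related to spherical codes. Balla [14] showed that $(2+\varepsilon)d$ unit vectors must have an inner product at least of order $d^{-2/3}$. His idea is to control the negative entries of a Gram matrix through positive semidefiniteness. Lemma 1 does this when only a moment of the positive entries is bounded. We also use the moment inequalities behind Levenshtein's bound [15]. Our codes are variants of the quadratic-form codes of Kasami [16] and Sidel'nikov [17] (see also [18]), and we use them only as tools.

## 2 Model for associative memory

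**The data.** There are $N$ input tokens and $M\ge2$ outputs. Rank $x\in[N]$ has probability $p(x)=C_\alpha x^{-\alpha}$, with $\alpha>1$. A hidden permutation $\sigma$ assigns the token $\sigma(x)$ to rank $x$, and its label is $y_x=f_*(\sigma(x))$. We take $\sigma$ and $f_*:[N]\to[M]$ uniform and independent. Independently of them, $T$ ranks are drawn from $p$, and the learner sees the corresponding tokens and labels. We write $\hat p$ for the empirical law of the ranks, with $\hat p=p$ when $T=\infty$.

**The memory, and the error.** A *design* consists of embeddings $(e_v)_{v\in[N]}$ and unembeddings $(u_y)_{y\in[M]}$ in $\mathbb R^d$. Weights $q\geq0$ define the memory and its predictions,
$$W_q=\sum_{x\in[N]}q(x)\,u_{y_x}e_{\sigma(x)}^\top,\qquad f_W(v)=\arg\max_{y}u_y^\top We_v,$$
with ties going to the smallest index. The error is
$$\mathcal E=\sum_{x\in[N]}p(x)\,\mathbb P\big(f_W(\sigma(x))\ne y_x\big).$$
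Unless stated otherwise, $W=W_q$ with $q=\hat p^{\,\rho}$. The *thresholded* scheme of [1] keeps only the $P$ largest of these weights.

**What is being optimized?** We minimize $\mathcal E$ over designs. A lower bound for every design also applies to random designs, and then holds for at least one pair $(\sigma,f_*)$. We assume $2\rho\alpha>1$, the range in which the unthresholded rate of [1] does not deteriorate with $N$. Set
$$\kappa=\frac1{\rho\alpha}\in(0,2),\qquad \beta=\min(1,\alpha-1),\qquad\theta=\kappa\max(1,\alpha-1).$$
The first term of (1) is then $(d^{-\theta/2})^\beta$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed exponents, unless stated otherwise. We write $t^\pm=\max(\pm t,0)$.

## 3 Scaling laws with optimal embeddings

| Range | Gaussian | Best design, bounded $M$ | Best design, $M\ge d^{1/3}$ |
|---|---|---|---|
| $\theta\le3/2$ | $\theta/2$ | $1$ | $1$ |
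| $3/2\le\theta\le2$ | $\theta/2$ | $1$ | $2\theta/3$ |
| $2\le\theta\le3$ | $\theta/2$ | $\theta/2$ | $2\theta/(\theta+1)$ |
| $\theta\ge3$ | $\theta/2$ | $\theta/2$ | $\theta/2$ |

*Table 1. The exponent $\Gamma$ for which the error is $d^{-\beta\Gamma}+T^{-1+1/\alpha}$, up to logarithms.*

**Which collisions cause errors?** A much heavier token can spoil a prediction in two ways. If the two embeddings are positively correlated, it promotes its own label. If they are negatively correlated, it suppresses its own label, which is the correct label with probability $1/M$. No choice of unembeddings prevents either effect.

Number the tokens so that $\|e_1\|\le\dots\le\|e_N\|$. Write $e_v=\|e_v\|\omega_v$ with $\omega_v$ a unit vector, and let $K_{vw}=\langle\omega_v,\omega_w\rangle$.

**Proposition 1 (Collisions force errors).** *Let $N\geq3$. Fix a design, deterministic weights $q\ge0$, and a rank $x$ with $q(x)>0$. Define*
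$$n_x(a)=\#\{j\ne x:\ a\,q(j)\ge q(x)\},\qquad \xi_x(v)=\frac1N\sum_{w>v}\Big(n_x(K_{vw}^+)+\frac{n_x(K_{vw}^-)}M\Big).$$
*Then*
$$\mathbb P\big(f_{W_q}(\sigma(x))\ne y_x\big)\ge\frac1{32N}\sum_{v}\min\{1,\xi_x(v)\}.$$

For $q=p^\rho$, the count $n_x(a)$ is about $xa^\kappa$. Gaussian embeddings have $K_{vw}\ge d^{-1/2}$ with constant probability, independently of their norms. They therefore fail with constant probability beyond rank $d^{\kappa/2}$, so more outputs do not improve their exponent.

### 3.1 Tight energy characterization

Let $\omega,\omega'$ be independent with law $\mu$ on the unit sphere of $\mathbb R^d$, and let $K=\langle\omega,\omega'\rangle$. Proposition 1 suggests the energy
$$I_{\theta,M}(\mu)=\mathbb E\Big[(K^+)^\theta+\frac1M(K^-)^\theta\Big].$$
Call $\mu$ *regular* if the conditional law of $K$ given $\omega$ has mean zero and does not depend on $\omega$.

**Theorem 1 (Least interference).** *For $\theta>0$, $d\ge8$ and $M\in[1,\infty]$, we have $\inf_\mu I_{\theta,M}(\mu)\asymp\Lambda_\theta(d,M)$, where*
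$$\Lambda_\theta(d,M)=\begin{cases}d^{-1}&\theta\le3/2,\\[2pt] d^{-2\theta/3}+d^{-1}M^{-(2\theta-3)/(\theta-1)}&3/2<\theta\le2,\\[2pt] d^{-2\theta/(\theta+1)}+d^{-\theta/2}M^{-\theta/(2\theta-2)}&2<\theta<3,\\[2pt] d^{-\theta/2}&\theta\ge3.\end{cases}$$
*This order is attained by a regular law.*

The Welch bound says that $\mathbb EK^2\ge1/d$. When $M$ is large, one would like negative correlations to carry most of this quantity. The next lemma gives the price in positive correlations, and explains the transition at $3/2$.

**Lemma 1 (Three-point inequality).** *Let $\tau\ge0$. If $\mathbb E[(K^+)^{3/2}\mathbf 1\{K>\tau^2/4\}\mid\omega]\le\Delta$ almost surely, then*
$$\mathbb E\big[K^2\mathbf 1\{K<-\tau\}\big]\le3\Delta.$$

### 3.2 Embedding schemes

For $\theta\le3/2$ we use hashing, in which each token receives a uniform signed basis vector. For $\theta\ge3$ we use uniform unit vectors. In between, we use codes in which most pairs have a very small positive correlation, balanced by fewer and larger negative ones.

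**Lemma 2 (Quadratic-form embeddings).** *Let $2\le L\le Q$ be powers of two, and let $B\geq1$ be an integer with $BLQ^2\le d$. There is a regular law such that, for $1\le\theta\le3$,*
$$I_{\theta,M}(\mu)\lesssim\frac1B\Big(\frac1{(LQ)^\theta}+\frac1{LQ^3}+\frac1{MLQ^\theta}\Big).$$

It remains to convert energy into error. Rank $x$ expects about $xI_{\kappa,M}$ harmful collisions. For $\alpha<2$, the error comes from the ranks at which this number exceeds one, and their mass is of order $I_{\kappa,M}^{\alpha-1}$. For $\alpha>2$, collisions with the few most frequent tokens dominate, and they contribute $I_{\kappa(\alpha-1),M}$. In both cases the result is $I_{\theta,M}^\beta$.

**Theorem 2 (Optimal scaling law).** *Fix $\alpha>1$, $\rho>1/(2\alpha)$ and $\nu\ge1$, and write $\Lambda=\Lambda_\theta(d,M)$. There is a constant $C$ such that the following holds for $d\ge C$, $M\ge2$, $N\ge C/\Lambda$ and $1\le T\le\infty$.*

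*(i) Every design satisfies*
$$\mathcal E\gtrsim\Lambda^\beta+T^{-1+1/\alpha}.$$
*The same bound holds for the thresholded scheme, for every $P$.*

*(ii) If $M\le d^\nu$, some design satisfies, without thresholding,*
$$\mathcal E\lesssim\ell\,\Lambda^\beta+T^{-1+1/\alpha}.$$
*Here $\ell=1$, except for a factor $\log d$ when $\alpha=2$, and a factor $\log^2M$ when both $\alpha\le2$ and $\theta>3/2$.*

For bounded $M$, the Gaussian exponent is therefore optimal exactly when $\theta\ge2$. For $M\ge d^{1/3}$, it is optimal exactly when $\theta\ge3$.

## 4 Optimization-based memories

**One gradient step.** Let $\hat{\mathcal L}$ be the empirical cross-entropy of the logits $u_y^\top We_v$, and let $\bar u$ be the mean unembedding. Then
$$-\nabla\hat{\mathcal L}(0)=\sum_x\hat p(x)\,(u_{y_x}-\bar u)\,e_{\sigma(x)}^\top.\tag{2}$$
This is the scheme $\rho=1$ with centered unembeddings. Since $\theta<1$ in this case, hashing is optimal.

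**Corollary 1.** *Let $W=-\eta\nabla\hat{\mathcal L}(0)$ with $\eta>0$. For $d\geq C$, $2\le M\le d^\nu$ and $N\ge Cd$,*
$$\inf_{\rm designs}\mathcal E\asymp T^{-1+1/\alpha}+\begin{cases}d^{1-\alpha}&1<\alpha<2,\\ d^{-1}&\alpha>2.\end{cases}$$
*For $\alpha=2$ and $T=\infty$, the infimum is of order $\log(d)/d$.*

For $\alpha<2$, a single plain gradient step thus reaches the rate $d^{1-\alpha}$, which [1] obtain by equalizing and thresholding the weights. For $\alpha>2$, no design allows it to do so.

When $T=\infty$, the lower bound also holds if $f_*$ is a random bijection, as in [6]. Hence no design lets one gradient step match the error that one Muon step attains there with Gaussian embeddings.

**One sign step.** It is argued heuristically in [1] that Adam, idealized as sign descent, helps by evening out the weights. With sparse embeddings, the majority vote of CountSketch [10] gives a proof of such a benefit.

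**Proposition 2.** *Fix $M\geq2$ and $\alpha>1$, and let $W=\operatorname{sign}(-\nabla\hat{\mathcal L}(0))$ entrywise. For all large $d$ and all $N,T$, some design satisfies $\mathcal E\lesssim d^{1-\alpha}+T^{-1+1/\alpha}$, with a constant depending on $M$ and $\alpha$.*

For $\alpha>2$ and enough data, the two updates are therefore polynomially separated, even when each is given its best embeddings.

## 5 Conclusion

We have found the best exponent that embeddings fixed in advance can give to frequency-weighted outer products, for every $\rho>1/(2\alpha)$ and any polynomial number of outputs. The poor performance of one large-batch step is entirely due to Gaussian embeddings when $\alpha<2$, and is partly unavoidable when $\alpha>2$.

We have not determined the optimum for $\rho\le1/(2\alpha)$, nor whether the factor $\log^2M$ in Theorem 2 is needed. The best embeddings for several gradient steps, or for unequally likely labels, are also open.

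## A Proofs

### A.1 Collisions - Proof of Proposition 1

Let $\operatorname{dec}(z)=\arg\max_y\langle u_y,z\rangle$. We use one property of this map:

$(\ast)$ If $y\ne y'$ and $t\le0$, then $\operatorname{dec}(z+tu_y)=y$ and $\operatorname{dec}(z+tu_{y'})=y'$ cannot both hold.

Indeed, adding the two optimality inequalities gives $t\|u_y-u_{y'}\|^2\ge0$. The two arguments of $\operatorname{dec}$ then coincide, which is a contradiction.

Fix $\sigma$ and let $v=\sigma(x)$. Then $W_qe_v=\sum_jc_ju_{y_j}$, where $c_j=q(j)\langle e_{\sigma(j)},e_v\rangle$ and the labels are independent and uniform. Let $H_+$ count the ranks $j\ne x$ with $c_j\ge c_x$, and let $H_-$ count those with $c_j\le-c_x$.

**Positive collisions.** Suppose $c_j\ge c_x$, and fix all labels except $y_x$ and $y_j$. We have
$$c_xu_{y_x}+c_ju_{y_j}=c_j(u_{y_x}+u_{y_j})+(c_x-c_j)u_{y_x}.$$
For $y\ne y'$, property $(\ast)$ shows that at least one of the assignments $(y_x,y_j)=(y,y')$ and $(y',y)$ gives an error. The error probability is therefore at least $\frac12(1-\frac1M)\ge\frac14$.

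**Negative collisions.** Suppose $c_j\le-c_x$, and again fix the other labels. By $(\ast)$, at most one assignment of the form $(y,y)$ gives a correct prediction. Thus $\mathbb P(\text{correct},\,y_j=y_x)\le M^{-2}$. Take $h=\min(H_-,M-1)$ such ranks. By Bonferroni's inequality, the error probability is at least
$$\frac hM-\binom h2\frac1{M^2}-\frac h{M^2}\ge\frac h{2M}\ge\frac14\min\Big(1,\frac{H_-}M\Big).$$
Together, the two cases give $\mathbb P(\text{error}\mid\sigma)\ge\frac18\min(1,H_++H_-/M)$.

**Averaging over the permutation.** Condition only on $\sigma(x)=v$. Define
$$h_j(w)=\mathbf 1\{w>v\}\Big(\mathbf 1\{q(j)K_{vw}^+\ge q(x)\}+\tfrac1M\mathbf 1\{q(j)K_{vw}^-\ge q(x)\}\Big)\in[0,1],$$
and let $Z=\sum_{j\ne x}h_j(\sigma(j))$. Since $w>v$ implies $\|e_w\|\ge\|e_v\|$, we have $Z\le H_++H_-/M$. Also $\mathbb EZ=\frac N{N-1}\xi_x(v)$.

For two distinct ranks, the expected product of the corresponding terms is at most $\frac{N-1}{N-2}\le2$ times the product of their expectations. Hence $\mathbb EZ^2\le\mathbb EZ+2(\mathbb EZ)^2$. By Cauchy–Schwarz,
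$$\mathbb E\min(1,Z)\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z\max(1,Z)]}\ge\frac{\mathbb EZ}{2+2\mathbb EZ}\ge\frac14\min(1,\mathbb EZ).$$
Averaging over $v$ finishes the proof. ∎

### A.2 Three points - Proof of Lemma 1

Set $\varepsilon=\tau^2/4$, and define the nonnegative symmetric kernels
$$A=K\mathbf 1\{K>\varepsilon\},\qquad G=-K\mathbf 1\{K<-\tau\}.$$
Pointwise, $K\le A-G+\varepsilon$. For a kernel $F$, write $\bar F(\omega)=\mathbb E_{\omega'}F(\omega,\omega')$ and $z_F(\omega)=\mathbb E_{\omega'}[F(\omega,\omega')\omega']$. For three independent points, write
$$[F,F',F'']=\mathbb E\,F(\omega_1,\omega_2)F'(\omega_2,\omega_3)F''(\omega_3,\omega_1).$$
On symmetric kernels this form is invariant under permutations of its arguments. Moreover $[F,K,F']=\mathbb E\langle z_F,z_{F'}\rangle$ and $[F,1,F']=\mathbb E\bar F\bar F'$.

Let $Y=\mathbb E\|z_G\|^2$ and $S=[A,K,A]+[A,K,G]+[G,K,G]$. Completing the square gives
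$$S=\mathbb E\|z_A+z_G/2\|^2+\tfrac34Y\ge\tfrac34Y.$$
Now replace $K$ in $S$ by its upper bound $A-G+\varepsilon$. The mixed cubic terms cancel, so
$$S\le[A,A,A]-[G,G,G]+\varepsilon\,\mathbb E(\bar A^2+\bar A\bar G+\bar G^2)\le[A,A,A]+\tfrac32\varepsilon\,\mathbb E(\bar A^2+\bar G^2).$$
We bound the three terms on the right.

- By AM–GM, $abc\le\frac13\big((ab)^{3/2}+(bc)^{3/2}+(ca)^{3/2}\big)$ for $a,b,c\geq0$. Hence $[A,A,A]\le[A^{3/2},1,A^{3/2}]\le\Delta^2$.
- Since $\sqrt\varepsilon A\le A^{3/2}$, we have $\varepsilon\bar A^2\le\Delta^2$.
- We have $\|z_G(\omega)\|\ge-\langle z_G(\omega),\omega\rangle=\overline{G^2}(\omega)\ge\tau\bar G(\omega)$. Hence $\varepsilon\,\mathbb E\bar G^2\le Y/4$.

It follows that $\frac34Y\le\frac52\Delta^2+\frac38Y$, so $Y\le\frac{20}3\Delta^2$. Finally, $\mathbb EG^2\le\mathbb E\|z_G\|\le\sqrt Y\le3\Delta$. ∎

### A.3 Quadratic forms - Proof of Lemma 2

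First take $B=1$. For $z\in\mathbb F_{Q^2}$ let $\bar z=z^Q$. Let $\psi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character. Let $V\subset\mathbb F_Q$ be an additive subgroup of size $L$. Its annihilator $V^\perp=\{c:\psi(\lambda c)=1\text{ for all }\lambda\in V\}$ has density $1/L$ in $\mathbb F_Q$.

Draw $(a,b,c)$ uniformly from $\mathbb F_Q\times\mathbb F_{Q^2}\times\mathbb F_Q$, and set
$$\omega=\frac1{Q\sqrt{L-1}}\Big(\psi\big(\lambda(az\bar z+b\bar z+\bar bz+c)\big)\Big)_{\lambda\in V\setminus\{0\},\ z\in\mathbb F_{Q^2}}.$$
This is a unit vector with fewer than $LQ^2$ coordinates. The inner product of two such vectors depends only on the difference of their parameters. That difference is uniform given the first vector, and we denote it again by $(a,b,c)$.

- **Case $a\ne0$.** The polynomial equals $aw\bar w+c'$, with $w=z+b/a$ and $c'=c-b\bar b/a$. The norm $w\bar w$ takes the value zero once and each nonzero value of $\mathbb F_Q$ exactly $Q+1$ times. So $\sum_w\psi(\lambda aw\bar w)=-Q$. Summing over $\lambda$ gives $K=-1/Q$ if $c'\in V^\perp$, and $K=1/(Q(L-1))$ otherwise.
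- **Case $a=0$, $b\ne0$.** The map $z\mapsto b\bar z+\bar bz$ is additive and onto $\mathbb F_Q$, so $K=0$.
- **Case $a=b=0$.** This has probability $Q^{-3}$. Here $K=1$ if $c\in V^\perp$, and $K=-1/(L-1)$ otherwise.

The mean of $K$ is zero in each case, so the law is regular. For $1\le\theta\le3$,
$$\mathbb E(K^+)^\theta\le\frac1{(Q(L-1))^\theta}+\frac1{LQ^3},\qquad\mathbb E(K^-)^\theta\le\frac1{LQ^\theta}+\frac1{Q^3(L-1)^\theta}\le\frac3{LQ^\theta}.$$
For general $B$, place $\omega$ in one of $B$ orthogonal subspaces, chosen uniformly. This preserves regularity and divides the energy by $B$. ∎

### A.4 Least interference - Proof of Theorem 1

Write $I_\pm=\mathbb E(K^\pm)^\theta$ and $I=I_++I_-/M$. For integers $r\geq1$ we have $\mathbb EK^r=\|\mathbb E\omega^{\otimes r}\|^2$, and the matrix $\mathbb E\omega\omega^\top$ has trace one. Therefore
$$\mathbb EK^2\ge\frac1d,\qquad\mathbb EK^-\le\mathbb EK^+,\qquad\mathbb E(K^-)^3\le\mathbb E(K^+)^3.\tag{3}$$
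The bounds below that involve $M$ are needed only when $M<\infty$.

**Lower bound for $\theta\le2$.** By Markov's inequality, the set of $\omega$ with $\mathbb E[(K^+)^\theta\mid\omega]\le2I_+$ has measure at least $1/2$. Condition $\mu$ on this set, and write $\mathbb E'$ for expectations under the new law. Then
$$\mathbb E'[(K^+)^\theta\mid\omega]\le4I_+,\qquad\mathbb E'(K^-)^\theta\le4I_-,\qquad\mathbb E'K^2\ge1/d.$$

If $\theta\le3/2$, apply Lemma 1 with $\tau=0$ and $\Delta=4I_+$. This gives $1/d\le4I_++12I_+$, as required.

If $3/2<\theta\le2$, the bound just proved for the exponent $3/2$ and Jensen's inequality give $I_+\ge(16d)^{-2\theta/3}$. For the other term of $\Lambda_\theta$, note that Lemma 1 applies for any $\tau>0$ with $\Delta=8I_+\tau^{3-2\theta}$. Split $\mathbb E'K^2$ according to whether $K>0$, $K<-\tau$ or $-\tau\le K\le0$:
$$\frac1d\le4I+24I\tau^{3-2\theta}+4MI\tau^{2-\theta}.$$
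Taking $\tau=M^{-1/(\theta-1)}$ gives $1/d\le32IM^{(2\theta-3)/(\theta-1)}$.

**Lower bound for $2<\theta<3$.** If $\mathbb E(K^+)^2\ge1/(2d)$, then $I\ge(2d)^{-\theta/2}\gtrsim\Lambda_\theta$. Otherwise $\mathbb E(K^-)^2\ge1/(2d)$. By (3), $\mathbb EK^-\le I^{1/\theta}$ and $\mathbb E(K^-)^3\le I$. Two applications of Hölder's inequality give
$$\frac1{2d}\le(\mathbb EK^-)^{1/2}\big(\mathbb E(K^-)^3\big)^{1/2}\le I^{\frac{\theta+1}{2\theta}},$$
$$\frac1{2d}\le(\mathbb EK^-)^{\frac{\theta-2}{\theta-1}}\,I_-^{\frac1{\theta-1}}\le M^{\frac1{\theta-1}}I^{2/\theta}.$$
These yield the two terms of $\Lambda_\theta$.

**Lower bound for $\theta\ge3$.** By (3), $\mathbb E(K^+)^3\ge\frac12\mathbb E|K|^3\ge\frac12d^{-3/2}$. Jensen's inequality concludes.

**Matching upper bounds.** For $\theta\le3/2$, uniform signed basis vectors have $\mathbb E|K|^\theta=1/d$. For $\theta\ge3$, uniform unit vectors have $\mathbb E|K|^\theta\lesssim d^{-\theta/2}$. Both laws are regular. In the other two ranges we use Lemma 2. Let $[t]_2$ be the largest power of two not exceeding $\max(2,t)$.

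For $3/2<\theta\le2$, take $L=Q=[\min(d^{1/3},M^{1/(\theta-1)})]_2$ and $B=\lfloor d/Q^3\rfloor$. Then
$$I\lesssim\frac1d\Big(Q^{3-2\theta}+\frac1Q+\frac{Q^{2-\theta}}M\Big)\lesssim\frac{Q^{3-2\theta}}d\asymp\Lambda_\theta.$$

For $2<\theta<3$, take $B=1$, $L=[\min(d^{(3-\theta)/(\theta+1)},M^{1/(\theta-1)})]_2$ and $Q=[\sqrt{d/L}]_2$. Since $L^3\le d$, we have $L\le Q$. Then
$$I\lesssim(dL)^{-\theta/2}+L^{1/2}d^{-3/2}+\frac{L^{\theta/2-1}d^{-\theta/2}}M\lesssim(dL)^{-\theta/2}\asymp\Lambda_\theta.\qquad∎$$

### A.5 Arbitrary designs - Proof of Theorem 2(i)

**Half of the tokens suffer interference.** By Theorem 1, there is $c_0>0$ with $I_{\theta,M}(\mu)\ge c_0\Lambda$ for every $\mu$. Define
$$\delta(v)=\frac1N\sum_{w>v}\Big((K_{vw}^+)^\theta+\frac1M(K_{vw}^-)^\theta\Big).$$
If $N\ge4/(c_0\Lambda)$, then
$$\delta(v)\ge c_0\Lambda/8\quad\text{for at least half of the tokens }v.\tag{4}$$
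Otherwise the set $S$ of exceptions has $|S|>N/2$. The uniform law on $(\omega_v)_{v\in S}$ then has energy at most
$$\frac1{|S|}+\frac{2N}{|S|^2}\sum_{v\in S}\delta(v)<c_0\Lambda,$$
a contradiction.

Set $n=\lceil(C_1/\Lambda)^{1/\max(1,\alpha-1)}\rceil$, so that $n^{1-\alpha}\asymp\Lambda^\beta$. We choose three large constants in order: first $C_1$, then the constant $C_2$ below, and finally $C$. The assumption $N\ge C/\Lambda$ makes $N$ at least any required constant multiple of $n$.

**Few samples.** Suppose $T<C_2n^\alpha$. If a rank has weight zero, the prediction is independent of its label and is wrong with probability at least $1/2$. Let $x_0=\lceil(2T)^{1/\alpha}\rceil$, so that $2x_0\le N$. Each rank in $[x_0,2x_0]$ is unseen with probability at least $1/2$. Hence $\mathcal E\gtrsim T^{-1+1/\alpha}\gtrsim\Lambda^\beta$.

**Many samples.** Suppose $T\ge C_2n^\alpha$. It now suffices to show $\mathcal E\gtrsim\Lambda^\beta$. Let $\hat p_{(j)}$ be the $j$-th largest empirical frequency. We use the Chernoff bound
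$$\mathbb P\big(\hat p(j)<p(j)/2\big)\le\exp(-Tp(j)/8).\tag{5}$$
If $\hat p_{(i)}<p(2i)/2$, then more than $i$ of the first $2i$ ranks satisfy the event in (5). By Markov's inequality this has probability at most $16/(Tp(2i))$. The sum of these bounds over powers of two $i\le2n$ is at most $1/4$ when $C_2$ is large. So with probability at least $3/4$,
$$\hat p_{(j)}\ge p(4j)/2\quad\text{for all }j\le n.$$

Fix $x\le n$. With probability at least $1/2$, the last event holds and also $\hat p(x)\le4p(x)$. In that case, for $a\in(0,1]$ and $j\le xa^\kappa/32$,
$$\hat p_{(j)}\ge\tfrac128^\alpha a^{-1/\rho}p(x)>a^{-1/\rho}\hat p(x).$$
These ranks are strictly more frequent than $x$ in the sample, so any threshold that keeps $x$ keeps them too. Thus either $q(x)=0$, or $n_x(a)\ge\lfloor xa^\kappa/32\rfloor$ for all $a\in[0,1]$. Applying Proposition 1 conditionally on the sampled ranks gives
$$\mathcal E\gtrsim\sum_{x\le n}x^{-\alpha}\,\frac1N\sum_v\min\{1,\zeta_x(v)\},\tag{6}$$
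where
$$\zeta_x(v)=\frac1N\sum_{w>v}\Big(\Big\lfloor\frac{x(K_{vw}^+)^\kappa}{32}\Big\rfloor+\frac1M\Big\lfloor\frac{x(K_{vw}^-)^\kappa}{32}\Big\rfloor\Big).$$

If $\alpha\le2$, then $\theta=\kappa$ and $\zeta_x(v)\ge x\delta(v)/32-1$. For large $C_1$, this is at least one whenever $x\ge n/2$ and $v$ satisfies (4). Hence $\mathcal E\gtrsim n^{1-\alpha}\asymp\Lambda^\beta$.

If $\alpha>2$, replace each floor in $\zeta_x(v)$ by the indicator that it is nonzero. The result is at most one, so the minimum in (6) can be dropped. There is $c>0$, depending only on $\alpha$, such that for $a\in[0,1]$,
$$\sum_{x\le n}x^{-\alpha}\mathbf 1\{xa^\kappa\ge32\}\ge c\,a^\theta-n^{1-\alpha}.$$
For each pair, at most one of $K_{vw}^\pm$ is nonzero. Using (4), we obtain for large $C_1$
$$\mathcal E\gtrsim\frac cN\sum_v\delta(v)-n^{1-\alpha}\ge\Big(\frac{cc_0}{16}-\frac1{C_1}\Big)\Lambda\gtrsim\Lambda.\qquad∎$$

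### A.6 Explicit designs - Proof of Theorem 2(ii)

We bound the mean error of a random design, which suffices.

**Unembeddings.** Let $k=\lceil\nu\rceil+1$ and $m=\min(M,\lfloor d/k\rfloor)$. For large $d$ we have $M\le m^k$. Identify the outputs with $0,\dots,M-1$, and let $y^{(0)},\dots,y^{(k-1)}$ be the base-$m$ digits of $y$, least significant first. Define
$$h_0(y)=y^{(0)},\qquad h_i(y)=y^{(0)}+y^{(i)}\bmod m\quad(1\le i<k).$$
These maps together determine $y$. Each is injective on every block $\{am,\dots,am+m-1\}$, so its fibres have size $s$ or $s+1$, where $s=\lfloor M/m\rfloor\geq1$.

Let $u_y\in\mathbb R^{km}$ have the entry $\big(s/(k|h_i^{-1}(h_i(y))|)\big)^{1/2}$ at position $(i,h_i(y))$ for each $i$, and zeros elsewhere. The Gram matrix $U$ of these vectors has the following properties.

- Its entries lie in $[0,1]$, and $U_{yy}-U_{y'y}\ge1/(2k)$ for $y'\ne y$.
- In each row, the fraction of nonzero entries is at most $\pi:=\min(1,2k/m)$.
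- Every row has sum $s$.

**Embeddings.** Draw the $e_v$ independently from the regular law constructed in A.4 for $(\theta,d,m)$. When $\theta\le3/2$, the law of $K$ is symmetric. The order of $\Lambda_\theta(d,M)$ does not depend on $M$ once $M\ge d^{1/3}$, and either $m=M$ or $M\geq m\ge d^{1/3}$. Therefore
$$I:=\mathbb E\big[(K^+)^\theta+\pi(K^-)^\theta\big]\lesssim\Lambda.$$

**Empirical weights.** Let $F(j)=\sum_{i\ge j}p(i)$, define $\hat F$ likewise, and put $D=\max_j\hat F(j)/F(j)\ge1$. A sample of rank at least $j$ has rank at least $j+1$ with probability $F(j+1)/F(j)$. So $\hat F(j)/F(j)$ is a nonnegative martingale in $j$ with mean one. Doob's inequality gives $\mathbb P(D\ge t)\le1/t$, and hence
$$\mathbb ED^{1-1/\alpha}\le\alpha.\tag{7}$$
Among the $j$ ranks that are most frequent in the sample, at least $j/2$ are at least $\lceil j/2\rceil$. Thus
$$\hat p_{(j)}\le\frac2jD\,F(\lceil j/2\rceil)\le C_3Dj^{-\alpha}.\tag{8}$$
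Call a rank $x$ *well sampled* if $\hat p(x)\ge p(x)/2$. By (5), the other ranks contribute at most $\sum_xp(x)\exp(-Tp(x)/8)\lesssim T^{-1+1/\alpha}$ to the error.

Condition on the sampled ranks and on $\sigma$. Rescale the weights to $q=(\hat p/(C_3D))^\rho$, which does not change predictions. The $j$-th largest weight is now at most $j^{-1/\kappa}$.

**Error at one rank.** We use a parameter $R\ge\alpha$, chosen later, and an exponent $\gamma$. If $\alpha\le2$, let $\gamma=\kappa=\theta$. If $\alpha>2$, fix $\gamma\in[\kappa,\min(\theta,2))$, with $\gamma>1$ when $\theta>3/2$. Define
$$g(z)=\begin{cases}\min(z^2,1)&\theta\le3/2,\\ \min(z^2,|z|)&\theta>3/2.\end{cases}$$
In all cases $\int_0^\infty g(t^{-1/\gamma})\,dt<\infty$. Since $\gamma\geq\kappa$, comparison with this integral gives
$$\sum_jg(aq(j))\lesssim|a|^\gamma\qquad\text{for all }a\in\mathbb R.\tag{9}$$

Fix a well-sampled rank $x$, and condition on its embedding and its label. Set
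$$b=\frac{q(x)}{8kR},\qquad X_j=\frac{q(j)\langle e_{\sigma(j)},e_{\sigma(x)}\rangle}b,\qquad S_y=\sum_{j\ne x}X_jU_{y,y_j}.$$
By regularity, the $X_j$ for $j\neq x$ are independent and centered. They are also independent of the labels. The score of $y_x$ exceeds that of any $y\ne y_x$ by at least $b(4R+S_{y_x}-S_y)$. An error therefore requires one of the following events.

1. Some $X_j$ exceeds $1$. This has probability at most $\mathbb E\lfloor(K^+/b)^\kappa\rfloor$.
2. Some $X_j$ is below $-1$ and has $U_{y_x,y_j}\ne0$. This has probability at most $\pi\,\mathbb E\lfloor(K^-/b)^\kappa\rfloor$.
3. For some $y$, we have $\sum_{j\neq x}\min(Z_j,1)\ge2R$. Here $Z_j=X_jU_{y,y_j}$ if $y\ne y_x$, and $Z_j=-X_jU_{y,y_j}$ if $y=y_x$.

For the third event, we claim that for $t\ge1$,
$$\mathbb E\,t^{\min(Z_j,1)}\le1+t\,\mathbb Eg(Z_j).$$
This follows from the inequality $t^z\le1+z\log t+t\min(z^2,|z|)$, valid for $z\le1$. If $\theta>3/2$, apply it to $\min(Z_j,1)$, whose mean is nonpositive. If $\theta\le3/2$, apply it to $Z_j$ clipped to $[-1,1]$, which dominates $\min(Z_j,1)$ and is centered by symmetry.

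By (9), $\sum_j\mathbb Eg(Z_j)\le\lambda:=C_4\pi b^{-\gamma}\mathbb E|K|^\gamma$. If $\lambda<1$, Markov's inequality with $t=1/\lambda$ bounds the probability for each $y$ by $3\lambda^{2R}$. If $\lambda\ge1$, that bound is trivial.

Since $x$ is well sampled, $b^{-\kappa}\le Hx$ with $H=C_5R^\kappa D^{1/\alpha}\geq1$. Its error probability is thus at most
$$\mathbb E\lfloor Hx(K^+)^\kappa\rfloor+\pi\,\mathbb E\lfloor Hx(K^-)^\kappa\rfloor+3M\big(C_4\pi(Hx)^{\gamma/\kappa}\,\mathbb E|K|^\gamma\big)^{2R}.\tag{10}$$

**Summing over ranks.** Splitting at $x=1/h$ gives the following bounds for $h>0$:
$$\sum_xx^{-\alpha}\min(1,hx)\lesssim\begin{cases}h^{\alpha-1}&\alpha<2,\\h\log(2+1/h)&\alpha=2,\end{cases}\qquad\sum_xx^{-\alpha}\lfloor hx\rfloor\lesssim h^{\alpha-1}\quad(\alpha>2),$$
and, for every $\alpha>1$,
$$\sum_xx^{-\alpha}\min(1,hx)^\alpha\lesssim h^{\alpha-1}.\tag{11}$$

We may cap each term of (10) at one. The first two terms then contribute $\lesssim H^{\alpha-1}\Lambda^\beta$ to the error, with an extra factor $\log d$ if $\alpha=2$. The third term has the form $(hx)^{2R\gamma/\kappa}$, with exponent at least $\alpha$. By (11), it contributes $\lesssim H^{\alpha-1}J$, where
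$$J=\big(M^{1/(2R)}\,\pi\,\mathbb E|K|^\gamma\big)^{\kappa(\alpha-1)/\gamma}.$$
We choose $R$ so that $J\lesssim\Lambda^\beta$, using $\pi\,\mathbb E|K|^\theta\le I$, $\pi\lesssim1/m$ and $M\le m^k$.

- If $\alpha>2$, Jensen's inequality gives $J\le m^{k\theta/(2R\gamma)}\pi^{\theta/\gamma-1}I$. Since $\gamma<\theta$, a large constant $R$ suffices.
- If $\alpha\le2$ and $\theta\le3/2$, then $\mathbb E|K|^\gamma=1/d=\Lambda$, and $R=k$ suffices.
- If $\alpha\le2$ and $\theta>3/2$, take $R=\alpha+\log M$. Then $J\lesssim I^{\alpha-1}$.

Finally, (7) gives $\mathbb EH^{\alpha-1}\lesssim R^{\kappa(\alpha-1)}$. This is a constant in the first two cases and $O(\log^2M)$ in the third. ∎

### A.7 One gradient step - Proof of Corollary 1

For $\rho=1$ we have $\theta<1$ and $\Lambda=1/d$. Subtracting $\bar u$ from every unembedding in the decoder does not change the argmax. So (2) makes the same predictions as $W_{\hat p}$ does for the design $(e,u-\bar u)$, and Theorem 2(i) applies.

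For the design of A.6, the rows of $U$ have equal sums, so $\langle u_y,\bar u\rangle$ does not depend on $y$. Hence (2) makes the same predictions as $W_{\hat p}$ does for that design, and Theorem 2(ii) applies.

It remains to prove the logarithmic lower bound for $\alpha=2$ and $T=\infty$. Here $\kappa=1/2$. For $a\in[0,1]$,
$$\Big\lfloor\frac{x\sqrt a}{32}\Big\rfloor\ge\frac x{64}\Big(a-\frac{32^2}{x^2}\Big),$$
as one checks separately when the floor is zero and when it is not. Apply (4) with the exponent $1$ in place of $\theta$, for which $\Lambda_1=1/d$. It shows that half of the tokens have $\zeta_x(v)\gtrsim x/d$ for all $x\ge C_6\sqrt d$. Since $n\geq d$, (6) gives
$$\mathcal E\gtrsim\sum_{C_6\sqrt d\le x\le d}\frac1{xd}\gtrsim\frac{\log d}d.$$

Finally, suppose that $f_*$ is a uniform bijection and $T=\infty$. Exchanging two labels preserves the law of $f_*$, so the argument for positive collisions in A.1 still holds. Proposition 1 and the many-samples argument of A.5 then hold with the negative terms removed. Since $\Lambda_\theta(d,\infty)=1/d$ for $\theta\le1$, the lower bounds are unchanged. ∎

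### A.8 One sign step - Proof of Proposition 2

Let the $u_y$ be distinct basis vectors, and fix an odd integer $k\ge2\alpha$. Take $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Each $e_v$ has a single $1$ in each block, placed uniformly and independently, and zeros elsewhere.

Condition on $\sigma$ and on the sampled ranks, and fix a well-sampled rank $x$. Call one of its $k$ coordinates *clean* if the other tokens using that coordinate have total empirical frequency below $\hat p(x)/M$. By (2), the column of $W$ at a clean coordinate equals $+1$ in row $y_x$ and $-1$ in the other $M-1$ label rows. The prediction is therefore correct whenever a majority of the $k$ coordinates are clean.

By Markov's inequality and (8), a coordinate fails to be clean with probability at most
$$\frac1{\lfloor d/k\rfloor}\sum_j\min\Big(1,\frac{M\hat p(j)}{\hat p(x)}\Big)\le\frac{C_7D^{1/\alpha}x}d.$$
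The blocks are independent, so the error probability at $x$ is at most $2^k\min(1,C_7D^{1/\alpha}x/d)^{k/2}$. Summing with (11) and averaging with (7) gives $O(d^{1-\alpha})$. The ranks that are not well sampled add $O(T^{-1+1/\alpha})$, as in A.6. ∎
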